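\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\umax}{u_{\max}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sinc}{sinc}

\title{The cost of minimal protocols for open qubit parameter identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
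Four pulse sequences suffice to identify the frequency, control strength, relaxation rate and dephasing rate of a qubit. We determine how many measurements it costs to use so few. We assume that the two frequencies, and their prior uncertainties, exceed the decoherence rates by a large factor $Q$. For a fixed number $m\geq4$ of sequences and a fixed confidence level, we prove that the minimax number of shots for an error $\delta\leq1$, in units of the decoherence rates, is of order
$\delta^{-2}+(Q^2/\delta^4)^{2/m}$.
The lower bound holds for adaptive protocols with arbitrarily strong controls. It is attained by $m$ almost square bounded pulses, drawn at random once and then repeated. Four sequences therefore cost $Q/\delta^2$ shots, whereas the known four-sequence protocol needs at least order $Q^2/\delta^2$. When the amplitude bound exceeds a threshold independent of $Q$, we also attain the cost $Q/\delta^2$ with four deterministic sequences, whose observation map is a global diffeomorphism onto its image.
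\end{abstract}

\section{Introduction}

Calibration is a recurring expense in the operation of a quantum processor. Frequencies, couplings and decoherence rates drift, and have to be measured again and again. This has created an interest in protocols that repeat a handful of pulse sequences instead of recording whole curves. Such protocols must reconcile two time scales. Decoherence only becomes visible after a long evolution, but by then the state has made an unknown number of turns.

Existing methods handle this conflict in several ways. Robust phase estimation~\cite{Higgins,KLY} counts the turns with a geometric sequence of durations, so that the number of sequences grows with the logarithm of the range. Three-point estimators~\cite{Marciniak} start from a device that is already approximately calibrated. Combining sampling rates removes aliases, which can be certified by polynomial optimization~\cite{Parvaiz}. For noiseless analytic systems, $2r+1$ generic experiments determine $r$ identifiable parameters~\cite{Sontag}, with no estimate of stability. Closest to us, Aloui, Beschastnyi and Sacchelli~\cite{ABS} recover all four parameters of an open qubit from four configurations. They secure injectivity by keeping the rotation angles bounded. They observe that this degrades the estimate of the dephasing rate when it is small compared with the frequency, and suggest further observables or adaptivity as remedies.

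We ask how much of this loss is forced by the number of configurations, and answer in two steps. First, with $Q\gg1$ the ratio between the ranges of the frequencies and the decoherence rates, we find the minimax number of shots up to constants, for every fixed $m\geq4$ and every error $\delta\leq 1$. Four configurations cost a factor $Q$ at every precision, against at least $Q^2$ for the protocol of~\cite{ABS}. A fifth configuration removes the penalty once the required precision is high enough. Designs may be drawn at random, and adaptivity then gains at most a constant factor. We are not aware of earlier matching bounds for this problem, even for $m=4$.

Second, we show that for $m=4$ and strong enough pulses, the optimum is compatible with the deterministic and globally invertible framework of~\cite{ABS}. Each frequency is wound on an Archimedean spiral, and decoherence moves the observation into the gap between consecutive turns. After a time $t$, the gap has width of order $1/(tQ)$ and the displacement is of order $t$. The right duration is thus $Q^{-1/2}$, the geometric mean of the precession period and the coherence time.

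Several of our tools are classical. Winding a parameter range through a signal space to gain precision goes back to Kotelnikov and Shannon~\cite{Shannon}. The counting bound comes from universal coding~\cite{WST}, the synthesis of parameter-dependent rotations from ensemble control~\cite{LiKhaneja,BCR}, and the first moment argument from the theory of random embeddings~\cite{HuntKaloshin,BGS}. The main work is to show that a dissipative qubit with one bounded control attains the counting bound, without logarithmic loss.

Section~\ref{S:setting} fixes the model and states the two theorems. Section~\ref{S:lower} proves the lower bounds. Section~\ref{S:spiral} constructs the deterministic protocol, and Section~\ref{S:random} treats an arbitrary number of configurations.

\section{Setting}\label{S:setting}

\subsection{Open qubit dynamics}

We use the model of~\cite{ABS}. Let $\Omega_x,\Omega_y,\Omega_z$ be the generators of rotations, $\Omega_i v=e_i\times v$. The Bloch vector $v=(x,y,z)$ stays in the unit ball and obeys
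\begin{equation}\label{E:dynamics}
\dot v=(\omega\Omega_z+\kappa u\,\Omega_x)v-\diag(\Gamma,\Gamma,\gamma_1)\,v+\gamma_1e_z,
\qquad \Gamma=\frac{\gamma_1}{2}+2\gamma_2,\qquad |u|\leq\umax .
\end{equation}
The unknown is $\theta=(\nu,\gamma)$, where $\nu=(\omega,\kappa)$ and $\gamma=(\gamma_1,\gamma_2)$.

\begin{assumption}\label{A:box}
Two compact rectangles $B,G\subset(0,\infty)^2$ with nonempty interior are fixed. The parameter belongs to $\Theta=QB\times G$, where $Q$ is large, and $\umax\geq1$.
\end{assumption}

\begin{remark}
Time is thus measured in units of the coherence time, and the unit of $u$ is the amplitude at which the drive is comparable to $\omega$. The condition $\umax\geq1$ says that this amplitude is available, and it includes the strong pulse regime of~\cite{ABS}. We measure errors in the Euclidean norm of $\theta$, which is equivalent to the error on the coefficients of~\eqref{E:dynamics} for $|u|\leq1$.
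\end{remark}

\textbf{Notation.} We set $\xi=(\xi_1,\xi_2)=\nu/Q\in B$ and $\T=\R/2\pi\mathbb Z$, and $\|\psi\|_\T$ is the distance from $\psi$ to $2\pi\mathbb Z$. Quantities attached to a second parameter $\tilde\theta$ carry a tilde. The positive constants $c,C$, and those implied by $O(\cdot)$, never depend on $Q$, $\umax$, $\theta$, the error $\delta$ or the durations.

\subsection{Estimation protocols}

A \emph{configuration} is a measurable control $u:[0,T]\to[-\umax,\umax]$. A \emph{shot} applies it to the excited state $v(0)=-e_z$, and returns $1$ with probability
$$
p(\theta)=\frac{1-z(T)}{2}
$$
and $0$ otherwise. An \emph{$(m,n)$-protocol} performs $n$ shots and outputs an estimate $\hat\theta$. The configuration of each shot may depend on a random seed and on all earlier outcomes, but at most $m$ distinct configurations occur in any run. Given $\alpha\in(0,1/2)$, the protocol has \emph{accuracy} $\delta$ if
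$$
\Prob_\theta\big(|\hat\theta-\theta|\leq\delta\big)\geq1-\alpha\qquad\text{for all }\theta\in\Theta,
$$
the probability being over the seed and the outcomes. We denote by $N(m,\delta)$ the least $n$ for which this is possible.

The linear part of~\eqref{E:dynamics} contracts the Euclidean norm at rate at least $\mu=\min_G\gamma_1/2$. Differentiating~\eqref{E:dynamics} and applying Duhamel's formula, once and then twice, gives for $|u|\leq1$
\begin{equation}\label{E:derivatives}
|D_\theta^k v(T)|\leq C\min(T,1/\mu)^k,\qquad k=1,2 .
\end{equation}
For derivatives in $\omega$ alone, \eqref{E:derivatives} holds for every control and every real $\omega$. In particular, an estimate with error $\delta$ predicts every experiment with $|u|\leq1$, however long, to within $C\delta$.

\subsection{Estimator and number of shots}

The protocols that we construct are not adaptive. They select $m$ configurations in advance, which defines an observation map $F=(p_1,\dots,p_m):\Theta\to[0,1]^m$, and repeat each one $n/m$ times. With $\hat p$ the vector of empirical frequencies, the estimator is
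\begin{equation}\label{E:estimator}
\hat\theta\in\arg\min_{\tilde\theta\in\Theta}|F(\tilde\theta)-\hat p|,
\qquad\text{so that}\qquad
|F(\hat\theta)-F(\theta)|\leq2|\hat p-F(\theta)| .
\end{equation}
Here $F$ is the exact map of~\eqref{E:dynamics}. It cannot be injective if $m\leq3$, and we consider $m\geq4$.

\begin{theorem}\label{T:main}
Let $m\geq4$ and $\alpha\in(0,1/2)$. There exist $c,C,Q_0>0$, depending only on $m,\alpha,B,G$, such that under Assumption~\ref{A:box}, for all $Q\geq Q_0$ and $\delta\in(0,1]$,
$$
c\left[\frac1{\delta^2}+\Big(\frac{Q^2}{\delta^4}\Big)^{2/m}\right]
\leq N(m,\delta)\leq
C\left[\frac1{\delta^2}+\Big(\frac{Q^2}{\delta^4}\Big)^{2/m}\right].
$$
The upper bound is attained by~\eqref{E:estimator} with $m$ independent random configurations, each made of six constant pieces with $0\leq u\leq1$.
\end{theorem}

Thus $N(4,\delta)\asymp Q/\delta^2$. For $m\geq5$, one has $N(m,\delta)\asymp\delta^{-2}$ as soon as $\delta\leq Q^{-2/(m-4)}$, and no number of configurations improves on that order (Proposition~\ref{P:single}). In the minimal case, strong pulses allow us to dispense with randomness.

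\begin{theorem}\label{T:spiral}
There exist $U,Q_0,c,C>0$, depending only on $B,G$, with the following property. Under Assumption~\ref{A:box}, if $Q\geq Q_0$ and $\umax\geq U$, there are four configurations, each made of at most $C$ constant pieces, such that
\begin{equation}\label{E:stability}
|F(\theta)-F(\tilde\theta)|\geq\frac{c}{\sqrt Q}\min\big(1,|\theta-\tilde\theta|\big)\qquad\text{for all }\theta,\tilde\theta\in\Theta .
\end{equation}
In particular $F$ is a diffeomorphism onto its image. For every $\alpha\in(0,1)$, the set
$$
\mathrm{CR}_{1-\alpha}=\Big\{\tilde\theta\in\Theta\ \Big|\ |F(\tilde\theta)-\hat p|^2\leq\frac{8\log(8/\alpha)}{n}\Big\}
$$
contains $\theta$ with probability at least $1-\alpha$. Its diameter is at most $C\sqrt{Q\log(8/\alpha)/n}$ whenever this number is less than $1$.
\end{theorem}

The factor $Q^{-1/2}$ in~\eqref{E:stability} is optimal: if the inequality holds with a factor $\sigma$, then $\sigma^4\vol\Theta\leq\vol F(\Theta)\leq1$. The next three sections prove both theorems. Throughout, $Q$ is assumed large enough.

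\section{Lower bounds for adaptive protocols}\label{S:lower}

The two terms in Theorem~\ref{T:main} have different origins, and we treat them separately.

\subsection{Sensitivity of a single shot}

\begin{proposition}\label{P:single}
Consider a protocol of accuracy $\delta\leq1$, with any number of configurations. If those with $u\not\equiv0$ last at most $T\in(0,\infty]$, then $n\geq c/(T_*\delta)^2$, where $T_*=\min(T,1/\mu)$.
\end{proposition}

\begin{proof}
As a function of $\omega\in\R$, each $p$ takes values in $[0,1]$ and satisfies $|\partial_\omega^2p|\leq CT_*^2$. This follows from~\eqref{E:derivatives}, and $p$ is constant if $u\equiv0$. Hence $0\leq p+r\,\partial_\omega p+CT_*^2r^2$ for all real $r$, which gives $(\partial_\omega p)^2\leq CT_*^2p$. The same applies to $1-p$, so $\sqrt p$ and $\sqrt{1-p}$ are $CT_*$-Lipschitz in $\omega$.

Take $\theta,\tilde\theta\in\Theta$ that differ only in $\omega$, by $3\delta$. The Hellinger affinity of any shot satisfies
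$$
\sqrt{p\tilde p}+\sqrt{(1-p)(1-\tilde p)}\geq1-CT_*^2\delta^2 .
$$
Summing over the outcomes from the last to the first, the two laws of the seed and outcomes have affinity at least $1-CnT_*^2\delta^2$. Accuracy $\delta$ forces their total variation distance to be at least $1-2\alpha$, hence their affinity to be at most $2\sqrt{\alpha(1-\alpha)}<1$.
\end{proof}

\begin{remark}
With $T=\infty$ we obtain $N(m,\delta)\geq c/\delta^2$. In the four-configuration protocol of~\cite{ABS}, the pulses last at most $\pi/(\umax\max\kappa)$ and are separated by at most $2\pi/(\min\omega+\max\omega)$. Thus $T=O(1/Q)$, and that protocol needs $cQ^2/\delta^2$ shots whatever the estimator.
\end{remark}

\subsection{Number of distinguishable parameters}

\begin{proposition}\label{P:count}
Every $(m,n)$-protocol of accuracy $\delta$ satisfies
$$
n\geq\frac14\left(\frac{(1-\alpha)\vol\Theta}{16\,\delta^4}\right)^{2/m}.
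$$
\end{proposition}

\begin{proof}
For a binary word $\mathbf o$ of length $k$ with $j$ ones, the Krichevsky--Trofimov probability is
$$
K(\mathbf o)=\int_0^1p^j(1-p)^{k-j}\frac{\diff p}{\pi\sqrt{p(1-p)}} .
$$
It satisfies $p^j(1-p)^{k-j}\leq2\sqrt k\,K(\mathbf o)$ for all $k\geq1$ and $p\in[0,1]$ (see~\cite[Lemma~1]{WST}).

Fix the seed. A record $\mathbf o\in\{0,1\}^n$ then determines the configuration of every shot, and splits accordingly into at most $m$ nonempty subwords $\mathbf o_j$. Appending one outcome extends exactly one subword (possibly an empty one), whose index is determined by the past. Since $K(\emptyset)=1$ and $K(\mathbf o0)+K(\mathbf o1)=K(\mathbf o)$, induction on $n$ gives $\sum_{\mathbf o}\prod_jK(\mathbf o_j)=1$. Therefore
$$
\sum_{\mathbf o}\sup_{\theta\in\Theta}\Prob_\theta(\mathbf o)\leq(2\sqrt n)^m .
$$
A ball of radius $\delta$ has volume at most $(2\delta)^4$, so
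$$
\int_\Theta\Prob_\theta\big(|\hat\theta-\theta|\leq\delta\big)\diff\theta
=\sum_{\mathbf o}\int_{\Theta\cap\{|\theta-\hat\theta(\mathbf o)|\leq\delta\}}\Prob_\theta(\mathbf o)\,\diff\theta
\leq16\,\delta^4(4n)^{m/2}.
$$
After averaging over the seed, the left-hand side is at least $(1-\alpha)\vol\Theta$.
\end{proof}

Since $\vol\Theta=Q^2\vol B\vol G$, the two propositions prove the lower bound of Theorem~\ref{T:main}.

\section{Global inversion with four configurations}\label{S:spiral}

Each configuration of this section is a long constant pulse placed between two short pulse trains. We describe these two components before assembling them.

\subsection{Long pulses}

Let $\phi(v;a,s)$ be the solution of~\eqref{E:dynamics} at time $s$, started at $v$, under the constant control $a\in[0,1]$. Set
$$
R_a=\sqrt{\omega^2+a^2\kappa^2},\qquad\vartheta_a=\arctan\frac{a\kappa}{\omega},\qquad S_a=e^{\vartheta_a\Omega_y},
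$$
so that $\omega\Omega_z+a\kappa\Omega_x=R_aS_a\Omega_zS_a^{-1}$. The angle $\vartheta_a$ depends on $\theta$ only through $\xi$. We introduce two linear forms in $\gamma$, which are the classical decay rates of Torrey~\cite{Torrey}:
$$
\lambda_a^\perp(\gamma)=\Gamma+\tfrac12(\gamma_1-\Gamma)\sin^2\vartheta_a,
\qquad
\lambda_a^\parallel(\gamma)=\Gamma+(\gamma_1-\Gamma)\cos^2\vartheta_a .
$$
The averaged flow is $\bar\phi(v;a,s)=S_aw(s)$, where $w(0)=S_a^{-1}v$ and
\begin{equation}\label{E:averaged}
\dot w_1+i\dot w_2=(iR_a-\lambda_a^\perp)(w_1+iw_2),
\qquad
\dot w_3=-\lambda_a^\parallel w_3+\gamma_1\cos\vartheta_a .
\end{equation}

\begin{lemma}\label{L:averaging}
For $a,s\in[0,1]$, $|v|\leq1$ and $\theta\in\Theta$, we have $|\phi-\bar\phi|+|D_\theta(\phi-\bar\phi)|\leq C/Q$.
\end{lemma}

\begin{proof}
Let $\theta$ be complex, within distance $1$ of $\Theta$. There $R_a$ and $S_a^{\pm1}$ are holomorphic, $S_a^{\pm1}$ and $\mathrm{Im}\,R_a$ are bounded, and $|R_a|\geq cQ$. The vector $q(s)=e^{-sR_a\Omega_z}S_a^{-1}\phi(v;a,s)$ solves an equation
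$$
\dot q=\sum_{|k|\leq2}e^{ikR_as}(M_kq+b_k)
$$
with bounded coefficients $M_k,b_k$ independent of $s$. From $S_a^{-1}e_z=(-\sin\vartheta_a,0,\cos\vartheta_a)$ we find $M_0=-\diag(\lambda_a^\perp,\lambda_a^\perp,\lambda_a^\parallel)$ and $b_0=\gamma_1\cos\vartheta_a\,e_z$, so the term $k=0$ alone produces $\bar\phi$. Both $q$ and $\dot q$ are bounded on $[0,1]$. An integration by parts then shows that each term with $k\neq0$ has integral $O(1/Q)$ over $[0,s]$. Gronwall's lemma gives $|\phi-\bar\phi|\leq C/Q$ on the complex neighborhood, and Cauchy's estimate bounds the derivative on $\Theta$.
\end{proof}

\subsection{Short pulses}

In the fast time $r=Qs$, System~\eqref{E:dynamics} has parameters $(\xi,\gamma/Q)$. Without dissipation, it reads $\diff v/\diff r=(\xi_1\Omega_z+u\xi_2\Omega_x)v$. We call \emph{gate} the propagator of this equation under a piecewise constant control of any amplitude, viewed as an element of the Banach algebra $C^1(B,\R^{3\times3})$. We need the following version of ensemble controllability~\cite{LiKhaneja}, for one control and in the $C^1$ norm.

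\begin{lemma}\label{L:gates}
Every finite product of exponentials of elements of $C^1(B,\mathfrak{so}(3))$ is a $C^1$ limit of gates.
\end{lemma}

\begin{proof}
The closure $\mathcal S$ of the set of gates is a semigroup. Let $\mathcal W$ be the set of $X$ such that $e^{rX}\in\mathcal S$ for all $r\geq0$. By the Trotter and commutator product formulas, $\mathcal W$ is a closed convex cone and $\mathcal L=\mathcal W\cap(-\mathcal W)$ is a closed Lie algebra. It suffices to show that $\mathcal L$ contains $C^1(B,\mathfrak{so}(3))$.

The cone $\mathcal W$ contains $\xi_1\Omega_z+u\xi_2\Omega_x$ for all $u$. Dividing by $|u|\to\infty$ gives $\xi_2\Omega_x\in\mathcal L$. Hence $\mathcal W$ is invariant under conjugation by $e^{r\xi_2\Omega_x}$ for every real $r$. Averaging the conjugates of $\xi_1\Omega_z$ for $r$ and $-r$ yields $\xi_1\cos(r\xi_2)\Omega_z\in\mathcal W$.

We now reverse the drift. Fourier inversion of an even, smooth, compactly supported function provides a real Schwartz function $f$ with $\int f(r)\cos(r\xi_2)\diff r=-1$ on $B$. Let $\sinc r=(\sin r)/r$, choose $0<4b<\min_B\xi_2$, and set
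$$
f_0(r)=\sinc^4(br)+\sinc^4(br+1).
$$
Then $f_0\asymp(1+r^2)^{-2}$, and its Fourier transform is supported in $[-4b,4b]$. For large $M$ we have $f+Mf_0\geq0$, and consequently
$$
-\xi_1\Omega_z=\int_\R(f+Mf_0)(r)\,\xi_1\cos(r\xi_2)\Omega_z\,\diff r\in\mathcal W .
$$
The integral converges in $C^1$ because $\|\cos(r\xi_2)\|_{C^1}=O(1+|r|)$.

Thus $\xi_1\Omega_z$ and $\xi_2\Omega_x$ belong to $\mathcal L$, as does their bracket $\xi_1\xi_2\Omega_y$. Bracketing a multiple of $\Omega_y$ twice with one of them multiplies it by $-\xi_1^2$ or $-\xi_2^2$. So $\xi_1\xi_2P(\xi_1^2,\xi_2^2)\Omega_y\in\mathcal L$ for every polynomial $P$. As $B\subset(0,\infty)^2$, these coefficients are dense in $C^1(B)$. One more bracket gives all $C^1$ multiples of $\Omega_x$ and $\Omega_z$.
\end{proof}

\subsection{Two spirals}

\begin{proof}[Proof of Theorem~\ref{T:spiral}]
For $a\in\{0,1\}$, let $r_a(\xi)=R_a/(2Q\max_B|\xi|)\in(0,1/2]$. Consider the preparation and the two readouts
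\begin{equation}\label{E:targets}
S_ae^{-\arcsin(r_a)\Omega_y},\qquad e^{-\frac\pi2\Omega_y}S_a^{-1},\qquad e^{\frac\pi2\Omega_x}S_a^{-1}.
\end{equation}
In the coordinates $w=S_a^{-1}v$, the preparation takes $-e_z$ to a state with $w_1+iw_2=r_a$, and the readouts turn $w_1$ and $w_2$, respectively, into $z$.

Between preparation and readout, let the averaged flow of amplitude $a$ act for a time $t$. By~\eqref{E:averaged}, this flow is a smooth function of $\psi_a=tR_a\in\T$, of $\xi$, and of $g=t\gamma$. The four final values of $z$ thus define a map $\mathcal E(\psi,\xi,g)$ on $\T^2\times B\times\R^2$. Identifying $\R^4$ with $\mathbb C^2$,
$$
\mathcal E(\psi,\xi,g)=\Big(r_0(\xi)\,e^{i\psi_0-\lambda_0^\perp(g)},\ r_1(\xi)\,e^{i\psi_1-\lambda_1^\perp(g)}\Big).
$$
The map $\nu\mapsto(R_0,R_1)$ is bi-Lipschitz on $QB$, uniformly in $Q$, since $\omega=R_0$ and $\kappa^2=R_1^2-R_0^2$. The forms $\lambda_0^\perp,\lambda_1^\perp$ are independent, since $\sin\vartheta_1\neq0$. Therefore:
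\begin{enumerate}
\item[(i)] $(\psi,\xi)\mapsto\mathcal E(\psi,\xi,0)$ is bi-Lipschitz on $\T^2\times B$;
\item[(ii)] $D_{(\psi,g)}\mathcal E(\psi,\xi,0)$ is invertible at every point of $\T^2\times B$.
\end{enumerate}
Both properties persist under $C^1$-small perturbations. By Lemma~\ref{L:gates}, we may replace the rotations~\eqref{E:targets} by gates so that the resulting smooth map, still written $\mathcal E$, satisfies (i) and (ii). These gates do not depend on $Q$ or $t$. Let $U\geq1$ bound their amplitudes.

The four configurations consist of a preparation gate, the control $a$ during a time $t=\tau Q^{-1/2}$, and a readout gate. The constant $\tau$ is chosen below. Under~\eqref{E:dynamics}, the control of a gate induces an affine map that is smooth in $(\xi,\gamma/Q)$. It differs from the gate by $O(1/Q)$, and so does its derivative in $\theta$. Together with Lemma~\ref{L:averaging}, this gives, componentwise,
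\begin{equation}\label{E:reduction}
1-2F(\theta)=\mathcal E\big((tR_0,tR_1),\xi,t\gamma\big)+\mathcal R(\theta),\qquad|\mathcal R|+|D_\theta\mathcal R|\leq C/Q .
\end{equation}

To prove~\eqref{E:stability}, we may assume that $|F(\theta)-F(\tilde\theta)|\leq t$. For large $Q$ we have $1/Q\leq t\leq1$. Then~\eqref{E:reduction} and (i) imply, with $C_0$ independent of $\tau$,
$$
|\xi-\tilde\xi|\leq C_0t,\qquad\|t(R_a-\tilde R_a)\|_\T\leq C_0t\quad(a=0,1).
$$
The first inequality gives $t|R_a-\tilde R_a|\leq tQ|\xi-\tilde\xi|\leq C_0\tau^2$. We fix $\tau$ so that $C_0\tau^2<\pi$, which places the two points on the same turn of each spiral. The second inequality now reads $|R_a-\tilde R_a|\leq C_0$. As $G$ is bounded, $|\theta-\tilde\theta|\leq C$.

The arguments of $\mathcal E$ at $\theta$ and at $\tilde\theta$ are thus both within $O(t)$ of $(\psi,\xi,0)$. Taylor's formula in~\eqref{E:reduction} yields
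$$
2\big(F(\theta)-F(\tilde\theta)\big)=t\,D_{(\psi,g)}\mathcal E(\psi,\xi,0)\big(\tilde R_0-R_0,\ \tilde R_1-R_1,\ \tilde\gamma-\gamma\big)+O\big((t^2+Q^{-1})|\theta-\tilde\theta|\big).
$$
By (ii), the first term has norm at least $ct|\theta-\tilde\theta|$, and it dominates the remainder for large $Q$. This proves~\eqref{E:stability}. The coverage of $\mathrm{CR}_{1-\alpha}$ follows from Hoeffding's inequality for the four frequencies, and the bound on its diameter from~\eqref{E:stability}.
\end{proof}

\section{Estimation with random square pulses}\label{S:random}

We turn to the upper bound of Theorem~\ref{T:main}. We no longer ask $F$ to be injective, only that each given $\theta$ is unlikely to be confused with another parameter. In this section, constants may depend on $m$ and $\alpha$.

\subsection{Design of the configurations}

The design has a time scale $t$ and two small constants $\ell\leq1/5$ and $\eps\leq1/4$. We assume that
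\begin{equation}\label{E:regime}
\frac1{t_0Q}\leq t\leq t_0,
\end{equation}
where the small constant $t_0$ is chosen last. Draw independently and uniformly
$$
a\in[1/4,1/2],\qquad s\in[t,2t],\qquad\zeta\in[-\eps,\eps]^5 .
$$
The control equals $a$ on $[0,s]$, except on the five intervals $(s-i\ell/Q,\,s-(i-1)\ell/Q]$, where it equals $a+\zeta_i$. The protocol uses $m$ independent copies of this configuration. Since $R_at\geq2\pi$ by~\eqref{E:regime}, the density of the phase $\psi=R_as\in\T$, given $a$, is at most twice the uniform one.

Let $v=(x,y,z)=\phi(-e_z;a,s)$ be the final state for $\zeta=0$, and let $w=S_a^{-1}v$. Lemma~\ref{L:averaging} gives $y=w_2$ and
\begin{align}
w_1+iw_2&=\sin\vartheta_a\,e^{-\lambda_a^\perp s}e^{i\psi}+O(1/Q),\label{E:transverse}\\
z&=\cos^2\vartheta_a\Big(\gamma_1\frac{1-e^{-\lambda_a^\parallel s}}{\lambda_a^\parallel}-e^{-\lambda_a^\parallel s}\Big)-\sin^2\vartheta_a\,e^{-\lambda_a^\perp s}\cos\psi+O(1/Q),\label{E:z}
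\end{align}
where the remainders have $\theta$-derivatives $O(1/Q)$. For general $\zeta$, the final state is obtained from $v$ by flowing backward with control $a$ during the fast time $5\ell$, then forward with the perturbed control. Hence
\begin{equation}\label{E:Psi}
1-2p(\theta)=\Psi(\zeta;a,v,\xi,\gamma/Q),
\end{equation}
where $\Psi$ is smooth, does not depend on $Q$ or $t$, and equals $z$ when $\zeta=0$.

The purpose of $\zeta$ is to make the observation sensitive to any difference in $(v,\xi)$.

\begin{lemma}\label{L:readout}
One can fix $\ell$, depending only on $B$, so that for every $y_0>0$ there is $c_1>0$ with the following property. Let $a\in[1/4,1/2]$ and $\xi,\tilde\xi\in B$, and let $v,\tilde v$ be points of the unit ball with $|y|\geq y_0$. Then $f_0(\zeta)=\Psi(\zeta;a,v,\xi,0)-\Psi(\zeta;a,\tilde v,\tilde\xi,0)$ satisfies
$$
\max\big(|f_0(0)|,|\partial_1f_0(0)|,\dots,|\partial_5f_0(0)|\big)\geq c_1\big(|v-\tilde v|+|\xi-\tilde\xi|\big).
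$$
\end{lemma}

\begin{proof}
Since $f_0(0)=z-\tilde z$, it remains to control the differences in $(x,y,\xi)$. Let $A=\xi_1\Omega_z+a\xi_2\Omega_x$ and $\varrho^2=\xi_1^2+a^2\xi_2^2$. By Duhamel's formula, $\partial_if_0(0)=\int_{(i-1)\ell}^{i\ell}(k-\tilde k)\,\diff r$, where
$$
k(r)=\xi_2\big\langle e_z,(e^{rA}e_x)\times v\big\rangle
=\xi_2\big(y\,(\sin^2\vartheta_a+\cos^2\vartheta_a\cos\varrho r)-x\cos\vartheta_a\sin\varrho r\big).
$$
Let $J=(k(0),k'(0),\dots,k^{(4)}(0))$. The function $k-\tilde k$ is annihilated by $\partial_r(\partial_r^2+\varrho^2)(\partial_r^2+\tilde\varrho^2)$, so its fifth derivative is $O(|J-\tilde J|)$ on $[0,1]$. Taylor's formula gives
$$
\frac{\partial_if_0(0)}{\ell}=\sum_{j=0}^4V_{ij}\,\ell^j(J_j-\tilde J_j)+O(\ell^5|J-\tilde J|),\qquad V_{ij}=\int_{i-1}^i\frac{r^j}{j!}\diff r .
$$
The matrix $V$ is invertible, because a polynomial with zero mean on five consecutive intervals has five roots. For a small fixed $\ell$, we obtain $|\nabla f_0(0)|\geq c|J-\tilde J|$.

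Using $\varrho\cos\vartheta_a=\xi_1$, we compute
$$
J_0=\xi_2y,\qquad J_1=-\xi_1\xi_2x,\qquad J_2=-\xi_1^2J_0,\qquad J_4=-\varrho^2J_2 .
$$
When $J_0\neq0$, these relations give successively $\xi_1,\varrho,\xi_2,x,y$ as smooth functions of $(a,J)$. The pairs $(a,J)$ arising from $|y|\geq y_0$ form a compact set. Hence these functions are uniformly Lipschitz on a ball of fixed radius around $J$. If $\tilde J$ lies in this ball, the differences in $(x,y,\xi)$ are $O(|J-\tilde J|)$. Otherwise the same holds because these differences are bounded.
\end{proof}

\subsection{Nearby parameters}

\begin{lemma}\label{L:near}
There exists $\eta\in(0,1]$ such that, for $\eps$ and $t_0$ small enough and every $\theta\in\Theta$, the following holds with probability at least $1-\alpha/4$:
$$
|F(\tilde\theta)-F(\theta)|\geq\eta t\,|\tilde\theta-\theta|\qquad\text{for all }\tilde\theta\in\Theta\text{ with }|\tilde\theta-\theta|\leq\eta/t .
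$$
\end{lemma}

\begin{proof}
By~\eqref{E:Psi} and~\eqref{E:derivatives}, we have $-2D_\theta p=D_\theta z+O(\eps t+1/Q)$. Differentiating~\eqref{E:z} and using~\eqref{E:regime}, we obtain
\begin{equation}\label{E:rows}
-2D_\theta p=s\,L_{a,\psi}+O\big((\eps+t_0)t\big),
\end{equation}
where $L_{a,\psi}$ is the linear form that maps a variation $(\dot\omega,\dot\kappa,\dot\gamma)$ of the parameter to
$$
\cos^2\vartheta_a\big(\dot\gamma_1+\lambda_a^\parallel(\dot\gamma)\big)
+\sin^2\vartheta_a\Big(\lambda_a^\perp(\dot\gamma)\cos\psi+\frac{\omega\dot\omega+a^2\kappa\dot\kappa}{R_a}\sin\psi\Big).
$$
This form depends on $\theta$ only through $\xi$.

Suppose that a variation is annihilated for all $(a,\psi)$. The coefficient of $\sin\psi$, for two values of $a$, gives $\dot\omega=\dot\kappa=0$. In the coordinates $(\gamma_1,\Gamma)$, the forms $\gamma_1+\lambda_a^\parallel$ and $2\lambda_a^\perp$ have determinant $(1+\cos^2\vartheta_a)^2-\sin^4\vartheta_a=4\cos^2\vartheta_a\neq0$, so $\dot\gamma=0$. The forms $L_{a,\psi}$ therefore span the dual of $\R^4$.

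For each $\xi$, the determinant $\Delta$ of $(L_{a_j,\psi_j})_{j\leq4}$ is thus a nonzero analytic function of the $(a_j,\psi_j)$. The Lebesgue measure of $\{|\Delta|\leq r\}$ decreases to $0$ with $r$. It is upper semicontinuous in $\xi$, so the convergence is uniform on $B$ by Dini's theorem. The variables $(a_j,\psi_j)$ have bounded joint density, hence $|\Delta|\geq c$ with probability at least $1-\alpha/4$.

On this event, and for small $\eps,t_0$, \eqref{E:rows} shows that the least singular value of $\Jac F(\theta)$ is at least $ct$. Since $|D_\theta^2F|\leq Ct^2$ on the convex set $\Theta$ by~\eqref{E:derivatives}, Taylor's formula concludes.
\end{proof}

\subsection{Distant parameters}

For a given $\theta$, call a configuration \emph{regular} if $|\sin\psi|\geq\alpha/(8m)$. By the bound on the density of $\psi$, all $m$ configurations are regular with probability at least $1-\alpha/4$. This event does not involve $\tilde\theta$.

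\begin{lemma}\label{L:far}
Fix $\eps$ small enough. For $t_0$ small enough, all $h>0$, and all $\theta,\tilde\theta\in\Theta$ with $|\nu-\tilde\nu|\geq\eta/(2t)$, one random configuration satisfies
$$
\Prob\big(\text{it is regular and }|p(\theta)-p(\tilde\theta)|\leq h\big)\leq Ch\,|\xi-\tilde\xi|^{-1/m}.
$$
\end{lemma}

\begin{proof}
We integrate successively over $\zeta$, $s$ and $a$. Let $d=|v-\tilde v|+|\xi-\tilde\xi|$. The assumption on $|\nu-\tilde\nu|$ implies that $1/Q\leq2td/\eta$.

Fix a regular pair $(a,s)$. By~\eqref{E:transverse}, $|y|$ is bounded below by a constant $y_0>0$. Let $f(\zeta)=2(p(\tilde\theta)-p(\theta))$, and let $f_0$ be as in Lemma~\ref{L:readout}. Since $\Psi$ is smooth, we have on $[-1/4,1/4]^5$
$$
\|f_0\|_{C^2}\leq Cd,\qquad\|f-f_0\|_{C^1}\leq C/Q\leq Ct_0d .
$$
For small $\eps$ and $t_0$, one of the functions $f,\partial_1f,\dots,\partial_5f$ thus has modulus at least $c_1d/2$ on the whole cube $[-\eps,\eps]^5$. If it is $f$, the event $|f|\leq2h$ is empty unless $h\geq c_1d/4$. If it is $\partial_if$, this event meets each line in the direction $\zeta_i$ in an interval of length at most $8h/(c_1d)$. In both cases,
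\begin{equation}\label{E:smallball}
\Prob_\zeta\big(|p(\theta)-p(\tilde\theta)|\leq h\big)\leq Ch/d .
\end{equation}

Next, $|w-\tilde w|\leq Cd$, and the main term of~\eqref{E:transverse} has modulus bounded below. Comparing arguments gives $\|(R_a-\tilde R_a)s\|_\T\leq C(d+1/Q)\leq Cd$. With $q=1-1/m$, it follows that
\begin{equation}\label{E:interpolation}
\frac1d\leq C\,|\xi-\tilde\xi|^{-1/m}\,\|(R_a-\tilde R_a)s\|_\T^{-q}.
\end{equation}
Since $q<1$, the integral of $\|\cdot\|_\T^{-q}$ over any interval of length $l$ is at most $C(l+l^{1-q})$. Hence
$$
\E_s\|(R_a-\tilde R_a)s\|_\T^{-q}\leq C\big(1+|t(R_a-\tilde R_a)|^{-q}\big).
$$
Finally, let $(b_1,b_2)$ be the unit vector in the direction of $(\omega^2-\tilde\omega^2,\kappa^2-\tilde\kappa^2)$. Then
$$
t|R_a-\tilde R_a|=t\,\frac{|\omega^2-\tilde\omega^2+a^2(\kappa^2-\tilde\kappa^2)|}{R_a+\tilde R_a}
\geq ct\,|\nu-\tilde\nu|\,|b_1+a^2b_2|\geq c\,|b_1+a^2b_2| .
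$$
The expectation $\E_a|b_1+a^2b_2|^{-q}$ is bounded uniformly in $(b_1,b_2)$. Indeed, the integrand is bounded if $|b_2|\leq1/2$, and otherwise $b_1+a^2b_2$ has bounded density. Thus~\eqref{E:interpolation} gives $\E[1/d]\leq C|\xi-\tilde\xi|^{-1/m}$, and~\eqref{E:smallball} yields the statement.
\end{proof}

\subsection{Choice of the time scale}

\begin{proof}[Proof of the upper bound in Theorem~\ref{T:main}]
Fix $\eps$ and $t_0$ as in Lemmas~\ref{L:near} and~\ref{L:far}, with also $\eta/(2t_0)\geq1+\mathrm{diam}\,G$. Let $t$ satisfy~\eqref{E:regime}, set $h=\eta t\delta$, and fix $\theta\in\Theta$. Consider the random set
$$
Z=\Big\{\tilde\theta\in\Theta\ \Big|\ |\tilde\nu-\nu|\geq\frac{\eta}{2t},\ |F(\tilde\theta)-F(\theta)|\leq2h\Big\},
$$
and the event $E$ that all $m$ configurations are regular. By independence, Lemma~\ref{L:far} and Fubini's theorem,
$$
\E[\mathbf 1_E\vol Z]\leq Ch^mQ^2\int_B\frac{\diff\tilde\xi}{|\xi-\tilde\xi|}\leq CQ^2h^m .
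$$

Call $\tilde\theta\in\Theta$ an \emph{alias} if $|\tilde\theta-\theta|>\eta/t$ and $|F(\tilde\theta)-F(\theta)|\leq h$. An alias satisfies $|\tilde\nu-\nu|\geq1+\eta/(2t)$. Since $F$ is $Ct$-Lipschitz by~\eqref{E:derivatives}, every point of $\Theta$ within distance $c\delta$ of an alias belongs to $Z$. The existence of an alias therefore implies that $\vol Z\geq c\delta^4$. By Markov's inequality,
\begin{equation}\label{E:alias}
\Prob(E\text{ holds and an alias exists})\leq C_1Q^2t^m\delta^{m-4},
\end{equation}
with $C_1$ independent of $t$, $\delta$ and $\theta$. We choose
$$
t=\min\left\{t_0,\ \Big(\frac{\alpha}{4C_1Q^2\delta^{m-4}}\Big)^{1/m}\right\}.
$$
As $m\geq4$ and $\delta\leq1$, we have $t\geq cQ^{-1/2}$, so~\eqref{E:regime} does hold for large $Q$. The probability in~\eqref{E:alias} is then at most $\alpha/4$.

Repeat each configuration $\lceil4m/(\alpha h^2)\rceil$ times. Then $\E|\hat p-F(\theta)|^2\leq\alpha h^2/16$, so $|\hat p-F(\theta)|\leq h/2$ with probability at least $1-\alpha/4$. Adding up the four failure probabilities, we find that with probability at least $1-\alpha$ this inequality holds, no alias exists, and the conclusion of Lemma~\ref{L:near} holds.

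In that case $|F(\hat\theta)-F(\theta)|\leq h$ by~\eqref{E:estimator}. Since $\hat\theta$ is not an alias, Lemma~\ref{L:near} gives $|\hat\theta-\theta|\leq h/(\eta t)=\delta$. The total number of shots is at most
$$
\frac{C}{t^2\delta^2}\leq C\left[\frac1{\delta^2}+\Big(\frac{Q^2}{\delta^4}\Big)^{2/m}\right],
$$
which completes the proof.
\end{proof}

\begin{remark}
Distant parameters are what limits the duration. Lemma~\ref{L:near} shows that the local error decreases like $1/t$, while the bound~\eqref{E:alias} on the probability of an alias increases with $t$. For $m=4$, that bound is $C_1Q^2t^4$ regardless of $\delta$, and we recover the time scale $Q^{-1/2}$ of the spirals. For $m\geq5$ it decreases with $\delta$, so more shots permit longer pulses, up to a fixed fraction of the coherence time.
\end{remark}

\section{Conclusion}

We have determined, up to constants, the number of shots needed to identify an open qubit from a fixed number $m\geq4$ of configurations, when both frequencies range over intervals of order $Q$ times the decoherence rates. A minimal protocol must pay a factor $Q$, and can be designed to pay no more. To achieve this, it lets the state make about $\sqrt Q$ turns and recovers their number from the same four observables.

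Our constants are not optimized, and we count shots rather than elapsed time or the cost of computing~\eqref{E:estimator}. For $m\geq5$, and for $m=4$ with $\umax<U$, the upper bound relies on a random design. We do not know whether deterministic configurations attain it in the whole range. The regime of weak drive, $\kappa\umax\ll\omega$, lies outside Assumption~\ref{A:box} and remains to be studied.

\begin{thebibliography}{99}

\bibitem{ABS}
G.~Aloui, I.~Beschastnyi, and L.~Sacchelli.
\newblock Open qubit parameter identification with bounded pulses.
\newblock arXiv:2512.07409, 2025.

\bibitem{BGS}
K.~Bara\'nski, Y.~Gutman, and A.~\'Spiewak.
\newblock A probabilistic Takens theorem.
\newblock {\em Nonlinearity}, 33:4940--4966, 2020.

\bibitem{BCR}
K.~Beauchard, J.-M. Coron, and P.~Rouchon.
\newblock Controllability issues for continuous-spectrum systems and ensemble controllability of Bloch equations.
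\newblock {\em Comm. Math. Phys.}, 296:525--557, 2010.

\bibitem{Higgins}
B.~L. Higgins, D.~W. Berry, S.~D. Bartlett, M.~W. Mitchell, H.~M. Wiseman, and G.~J. Pryde.
\newblock Demonstrating Heisenberg-limited unambiguous phase estimation without adaptive measurements.
\newblock {\em New J. Phys.}, 11:073023, 2009.

\bibitem{HuntKaloshin}
B.~R. Hunt and V.~Y. Kaloshin.
\newblock Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces.
\newblock {\em Nonlinearity}, 12:1263--1275, 1999.

\bibitem{KLY}
S.~Kimmel, G.~H. Low, and T.~J. Yoder.
\newblock Robust calibration of a universal single-qubit gate set via robust phase estimation.
\newblock {\em Phys. Rev. A}, 92:062315, 2015.

\bibitem{LiKhaneja}
J.-S. Li and N.~Khaneja.
\newblock Ensemble control of Bloch equations.
\newblock {\em IEEE Trans. Automat. Control}, 54:528--536, 2009.

\bibitem{Marciniak}
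M.~A. Marciniak, R.~T. Birke, J.~B. Severin, et~al.
\newblock Millisecond-scale calibration and benchmarking of superconducting qubits.
\newblock arXiv:2602.11912, 2026.

\bibitem{Parvaiz}
W.~Parvaiz, A.~Wodecki, G.~Korpas, and J.~Marecek.
\newblock Polynomial matrix inequalities for the identification of Markovian open quantum systems.
\newblock arXiv:2612.00808, 2026.

\bibitem{Shannon}
C.~E. Shannon.
\newblock Communication in the presence of noise.
\newblock {\em Proc. IRE}, 37:10--21, 1949.

\bibitem{Sontag}
E.~D. Sontag.
\newblock For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification.
\newblock {\em J. Nonlinear Sci.}, 12:553--583, 2002.

\bibitem{Torrey}
H.~C. Torrey.
\newblock Transient nutations in nuclear magnetic resonance.
\newblock {\em Phys. Rev.}, 76:1059--1068, 1949.

\bibitem{WST}
F.~M.~J. Willems, Y.~M. Shtarkov, and T.~J. Tjalkens.
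\newblock The context-tree weighting method: basic properties.
\newblock {\em IEEE Trans. Inform. Theory}, 41:653--664, 1995.

\end{thebibliography}

\end{document}
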